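\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\snr}{snr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal Variance and Truncation Length\\ for Stochastic Stateful Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy with a noisy internal state can be trained by Backpropagation Through Time (BPTT) or by the Stochastic Stateful Policy Gradient (S2PG) of Al-Hafez et al. The variance of the first can grow exponentially with the horizon. The variance of the second grows like $\upsilon^{-2}$ as the internal noise level $\upsilon$ decreases. We determine the smallest worst-case variance that any estimator can achieve. For bounded returns, we find the exact minimax variance of unbiased estimators as the value of a quadratic program, in which the two known bounds correspond to two feasible points. For bounded per-step rewards, we give a closed form that is tight up to universal constants in all parameters, including the number of consecutive transitions that each term of the estimator may use. With discount factor $\gamma$ and a recurrence that expands by at most $Z$, the rate $\upsilon^{-2}$ improves to $1$, $\log^2(1/\upsilon)$ or $\upsilon^{-2\log(\gamma Z)/\log Z}$, according as $\gamma Z$ is below, at or above one. No algorithm has a better rate. A truncation length of order $\log(1/\upsilon)$ is necessary and sufficient to attain it without bias, and we find the leading constant of this length.
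\end{abstract}

\section{Introduction}

Stateful policies let an agent act on information that it no longer observes. Their gradient is usually computed by BPTT, which multiplies Jacobians along the whole trajectory. Al-Hafez et al.~\cite{alhafez} avoid these products by adding noise to the internal state and treating the next internal state as part of the action. They bound the variance of the resulting estimator, S2PG, and that of BPTT. For $N$ trajectories of length $T$ with return at most $\bar R$ in absolute value, their bounds read, up to the choice of matrix norm,
\begin{equation}\label{eq:old}
\text{BPTT: }\ \frac{\bar R^2}{N}\sum_{t<T}\frac{(F+HKb_t)^2}{\sigma^2},
\qquad
\text{S2PG: }\ \frac{\bar R^2}{N}\,T\Bigl(\frac{F^2}{\sigma^2}+\frac{H^2}{\upsilon^2}\Bigr),
\qquad b_t=\sum_{i=0}^{t-1}Z^i .
\end{equation}
Here $F,H,K,Z$ bound the Jacobians of the policy, and $\sigma,\upsilon$ are the noise levels of the action and of the internal state. The first bound explodes when the recurrence expands. The second explodes when the memory is precise.

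In this paper, we replace both bounds by optimal ones under the same Jacobian and reward assumptions. Our estimator backpropagates for at most $k$ steps and moves the rest of the derivative into the score of the internal noise, so it is unbiased for every $k$. The split is chosen separately for each reward. We prove matching lower bounds for every $k$, and for arbitrary algorithms when $k$ is unrestricted. As a consequence, for every finite $Z$ and every $\gamma<1$, the exponent of $1/\upsilon$ drops strictly below two.

\textbf{Related Work.} Recurrent policy gradients go back to Wierstra et al.~\cite{wierstra}. Stochastic memory states are used in \cite{zhang,alhafez}, and Kar et al.~\cite{kar} recently proved convergence guarantees for finite agent states. The analysis in \cite{alhafez} extends that of stateless policies \cite{zhao,papini}. Pairing each reward only with earlier scores is the GPOMDP device \cite{baxter}. It removes the factor $T$ in \eqref{eq:old} for $\gamma<1$ (see \cite{papini}), but leaves the factor $\upsilon^{-2}$.

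The closest method is the path-kernel method of Ni~\cite{ni,niadjoint}, which damps a pathwise derivative and compensates with a likelihood-ratio term. It is related to Bismut's formula~\cite{bismut}. Our Lemma~\ref{lem:score} is a version of this identity for policies, and we do not claim its idea. Ni chooses the damping from a rough variance estimate and by trial. Our contribution is the optimal choice, its bounded truncation length, and the lower bounds. Pathwise and likelihood-ratio estimates are also combined in \cite{parmas,suh}. Tallec and Ollivier~\cite{tallec} remove the bias of truncation by randomizing its length, whereas we impose a fixed maximal length.

Wang et al.~\cite{wang} show that objectives of deterministic policies have H\"older exponent $\log(1/\gamma)/\lambda$ when the Lyapunov exponent $\lambda$ exceeds $\log(1/\gamma)$. The same ratio, with $\lambda=\log Z$, appears in our variance exponent. Cram\'er--Rao and efficiency bounds for policy gradients are given in \cite{huang,kallus}, and our Lemma~\ref{lem:cr} is an argument of that type. We know of no earlier minimax rate in the internal noise level or in the truncation length.

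\section{Unbiased Truncation of Stateful Policy Gradients}

\textbf{Preliminaries.} We consider a partially observable Markov decision process with horizon $T<\infty$ and discount factor $\gamma\in(0,1]$. At time $t$, the agent receives $o_t\sim O(\cdot|s_t)$ and draws, independently,
\[
a_t\sim\mathcal N(f_\theta(o_t,z_t),\Sigma),\qquad z_{t+1}\sim\mathcal N(\eta_\theta(o_t,z_t),\Upsilon),\qquad z_0=0 .
\]
The environment moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$ and pays $r_t=r(s_t,a_t,s_{t+1})$. An MDP is the case $o_t=s_t$. The return is $G=\sum_{t<T}\gamma^tr_t$, and $\mathcal J(\theta)=\E G$. Estimators know the policy but not the environment. Unless stated otherwise, they use $N$ independent on-policy trajectories, indexed by a superscript $i$. The variance of a vector is the trace of its covariance matrix.

The covariances are fixed and positive definite, with smallest eigenvalues $\sigma^2$ and $\upsilon^2$. The maps $f,\eta$ are measurable, and continuously differentiable in $(\theta,z)$ with bounded Jacobians. At $(o_t,z_t)$ we write
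\[
A_t=\partial_z\eta,\quad B_t=\partial_\theta\eta,\quad C_t=\partial_zf,\quad D_t=\partial_\theta f,\quad
p_t=\Sigma^{-1}(a_t-f),\quad q_t=\Upsilon^{-1}(z_{t+1}-\eta).
\]

\subsection{A Family of Unbiased Scores}

\begin{lemma}[\textbf{Corrected Score}]\label{lem:score}
Fix $n<T$. Let $X_0=0$, and for $1\le t\le n$ let $X_t$ be a bounded function of $(o_j,z_j,a_j)_{j<t}$ with values in $\mathbb R^{\dim z\times\dim\theta}$. Put $V_t=D_t+C_tX_t$, $U_t=B_t+A_tX_t-X_{t+1}$ and
\[
S_n=\sum_{t=0}^{n}V_t^\top p_t+\sum_{t=0}^{n-1}U_t^\top q_t .
\]
Then $\nabla_\theta\E\psi=\E[\psi S_n]$ for every bounded function $\psi$ of $(s_0,a_0,\dots,s_n,a_n,s_{n+1})$, and
\[
\E\|S_n\|^2=\sum_{t=0}^{n}\E\|\Sigma^{-1/2}V_t\|_F^2+\sum_{t=0}^{n-1}\E\|\Upsilon^{-1/2}U_t\|_F^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:score}. The choice $X=0$ gives S2PG, and the choice $U=0$ gives BPTT for the same noisy policy.

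\subsection{Limiting the Truncation Length}

S2PG is fast because each of its terms reads a single transition $y_t=(o_t,z_t,a_t,z_{t+1})$. We measure departures from this property as follows.

\begin{definition}[\textbf{Local Estimator}]
For an integer $k\ge0$, an estimator is \emph{$k$-local} if it has the form
\[
\hat g=\sum_{j=0}^{T-1}\varphi_j\bigl(y_j,\dots,y_{\min(j+k,T-1)};\,r_0,\dots,r_{T-1}\bigr).
\]
Each argument collects the data of all $N$ trajectories, and the $\varphi_j$ are arbitrary measurable functions that may depend on the policy.
\end{definition}

Thus S2PG is $0$-local, and every estimator is $(T-1)$-local. To construct local estimators, let $\Phi_{j,t}=A_{t-1}\cdots A_{j+1}B_j$ for $j<t$. Take deterministic weights with $1=w_{j,j}\ge w_{j,j+1}\ge\dots\ge0$ and $w_{j,t}=0$ for $t>j+k$, and set
\begin{equation}\label{eq:X}
X_t=\sum_{j<t}w_{j,t}\Phi_{j,t},\qquad\text{so that}\qquad U_t=\sum_{j\le t}(w_{j,t}-w_{j,t+1})\Phi_{j,t+1}.
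\end{equation}
Each $n$ may have its own weights. We use the estimators
\begin{equation}\label{eq:est}
\hat g_k^{\rm ret}=\frac1N\sum_{i=1}^NG^iS^i_{T-1},\qquad
\hat g_k=\frac1N\sum_{i=1}^N\sum_{n=0}^{T-1}\gamma^nr_n^iS_n^i .
\end{equation}

\textbf{Both estimators are unbiased and $k$-local.} Unbiasedness follows from Lemma~\ref{lem:score}. For locality, note that the terms containing $B_j$ or $D_j$ involve only $y_j,\dots,y_{j+k}$ and the rewards. Summing over $n$ changes only their scalar coefficients. Once these coefficients are formed, a trajectory requires $T$ backward passes over at most $k+1$ transitions each, and the passes can run in parallel.

\section{Minimax Analysis of the Variance}

We use the assumptions of \cite{alhafez}, except that operator norms suffice for the derivatives in $z$. Our lower bounds use scalar policies, so they also hold in the original Frobenius-norm setting.

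\begin{assumption}\label{as:r}
The rewards satisfy $|r|\le R$.
\end{assumption}
\begin{assumption}\label{as:j}
For all $(\theta,o,z)$, we have $\|\partial_\theta f\|_F\le F$, $\|\partial_\theta\eta\|_F\le H$, $\|\partial_zf\|_{\rm op}\le K$ and $\|\partial_z\eta\|_{\rm op}\le Z$, where $F\ge0$ and $H,K,Z>0$.
\end{assumption}

A \emph{$k$-schedule} is a sequence $x_0,\dots,x_n$ with $x_0=0$ and $0\le x_{t+1}\le\min(1+Zx_t,b_k)$. Define
\begin{equation}\label{eq:qp}
I_{n,k}=\min_{k\text{-schedules}}\ \sum_{t=0}^{n}\frac{(F+HKx_t)^2}{\sigma^2}+\sum_{t=0}^{n-1}\frac{H^2(1+Zx_t-x_{t+1})^2}{\upsilon^2},
\qquad I_n=I_{n,n}.
\end{equation}
This convex quadratic program does not involve the data. From now on, $S_n$ uses its minimizer through the weights
\begin{equation}\label{eq:w}
w_{j,t}=\min\Bigl\{1,\ \frac{(x_t-b_{t-j-1})_+}{Z^{t-j-1}}\Bigr\},\qquad j<t,
\end{equation}
which discard the oldest derivatives first. For bounded returns, this choice is exactly optimal.

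\begin{theorem}[\textbf{Exact Minimax Variance}]\label{th:exact}
Suppose Assumption~\ref{as:j} holds.
\begin{enumerate}
\item[(i)] If $|G|\le\bar R$, then $\Var[\hat g_k^{\rm ret}]\le\bar R^2I_{T-1,k}/N$.
\item[(ii)] There is a scalar policy satisfying Assumption~\ref{as:j} with the following property. Every estimator that is unbiased in all MDPs with $|G|\le\bar R$ has variance at least $\bar R^2I_{T-1}/N$ in one of them.
\item[(iii)] Statement (ii) also holds for MDPs satisfying Assumption~\ref{as:r}, with $\bar R=R\sum_{t<T}\gamma^t$, for all REINFORCE-style estimators $\frac1N\sum_iG^iS(y^i_0,\dots,y^i_{T-1})$.
\end{enumerate}
\end{theorem}

The schedules $x_t=b_t$ and $x_t=0$ recover the two bounds in \eqref{eq:old}, the second with one term fewer. Hence $\bar R^2I_{T-1}/N$ never exceeds either bound, and it admits no further improvement.

With per-step rewards, one can gain more by using $\hat g_k$. Put $\rho=\min(Z,1/Z)$, $Z_-=\min(Z,1)$ and $\ell_k=\sum_{i=1}^k\rho^{2i}$. Define
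\[
\Psi_n=\sum_{t=0}^n\Bigl(\frac{F^2}{\sigma^2}+H^2\min\Bigl\{\frac{K^2b_t^2}{\sigma^2},\frac1{\upsilon^2}\Bigr\}\Bigr),\qquad
\Omega_{n,k}=\frac{H^2}{\upsilon^2}\,Z_-^{2k}\,\frac{(n-k)^2}{n-k+\ell_k}\quad(n>k),
\]
with $\Omega_{n,k}=0$ for $n\le k$, and
\[
M_k=\frac{R^2}{N}\Bigl(\sum_{n=0}^{T-1}\gamma^n\sqrt{\Psi_n+\Omega_{n,k}}\Bigr)^2,\qquad
M_\infty=\frac{R^2}{N}\Bigl(\sum_{n=0}^{T-1}\gamma^n\sqrt{\Psi_n}\Bigr)^2 .
\]

\begin{theorem}[\textbf{Optimal Variance for Every Truncation Length}]\label{th:main}
For all values of the parameters and all $k\ge0$, the following hold under Assumptions~\ref{as:r} and~\ref{as:j}.
\begin{enumerate}
\item[(i)] For every policy and environment, $\Var[\hat g_k]\le4M_k$.
\item[(ii)] There is a scalar policy for which every $k$-local estimator that is unbiased in all MDPs has worst-case variance at least $M_k/2200$.
\item[(iii)] For the same policy, every algorithm that estimates $\nabla_\theta\mathcal J$ from $N$ episodes has worst-case mean squared error at least $M_\infty/1200$. The algorithm may be biased, observe the full state, and choose its actions adaptively.
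\end{enumerate}
\end{theorem}

The proofs of both theorems are in Appendices~\ref{app:upper}--\ref{app:local}. The term $\Psi_n$ takes the better of the two bounds in \eqref{eq:old} at each time step. The term $\Omega_{n,k}$ is the price of truncation. Part (iii) also covers actor-critic methods whose critic is learned from the same episodes, even with privileged state information. The gain is easiest to read for small noise.

\begin{corollary}[\textbf{Small Internal Noise}]\label{cor:small}
Fix $\gamma<1$ and $R,F,H,K,Z,\sigma>0$. Up to factors depending only on these constants, and uniformly in $k$ and $\upsilon\le1/2$,
\[
\lim_{T\to\infty}NM_k\asymp\mathcal V(\upsilon)+\frac{(\gamma Z_-)^{2k}}{(1+\ell_k)\,\upsilon^{2}},\qquad
\mathcal V(\upsilon)=\begin{cases}1,&\gamma Z<1,\\ \log^2(1/\upsilon),&\gamma Z=1,\\ \upsilon^{-2\log(\gamma Z)/\log Z},&\gamma Z>1,\end{cases}
\]
and $\lim_{T\to\infty}NM_\infty\asymp\mathcal V(\upsilon)$. As $\upsilon\to0$, the shortest truncation length that attains the rate $\mathcal V(\upsilon)$ without bias is
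\[
k=(1+o(1))\,\frac{\log(1/\upsilon)}{\log\max\{Z,\ 1/\gamma,\ 1/(\gamma Z)\}} .
\]
\end{corollary}

In particular, every fixed $k$ leaves the rate at $\upsilon^{-2}$. Allowing long truncation lengths is not enough either, unless the schedule depends on the time of the reward.

\begin{proposition}[\textbf{One Schedule Is Not Enough}]\label{pr:shared}
Let $\gamma Z>1$. Consider $\frac1N\sum_i\sum_n\gamma^nr^i_nS^i_n$, where all $S_n$ are built from one process $X$ as in Lemma~\ref{lem:score}. For every choice of $X$, the worst-case variance under Assumptions~\ref{as:r} and~\ref{as:j} is at least
\[
(1-o(1))\,\frac{R^2H^2(\gamma^2-Z^{-2})}{N\upsilon^2}\qquad\text{as }T\to\infty .
\]
\end{proposition}

This family contains the GPOMDP forms of S2PG and BPTT, their fixed mixtures, and path-kernel damping with a schedule common to all rewards. For $\gamma<1<\gamma Z$, the estimator $\hat g_k$ with $k$ as in Corollary~\ref{cor:small} therefore improves on all of them by a power of $1/\upsilon$. The corollary and the proposition are proved in Appendix~\ref{app:small}.

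\textbf{The upper bounds only need mean-square growth.} Their proof uses $H$ and $Z$ only through $(\E\|\Phi_{j,t}\|_F^2)^{1/2}\le HZ^{t-j-1}$. In a given environment, any constants with this property can replace the uniform bounds. A wrong choice of constants affects the variance, but never introduces bias.

\section{Conclusions}

We determined the optimal worst-case variance of stateful policy gradients, exactly for unbiased estimation with bounded returns and up to universal constants for per-step rewards. We also determined the truncation length needed to reach it. The constants in Theorem~\ref{th:main} are not optimized. Our lower bounds are worst-case over policies, so a particular architecture may permit less variance. Locality limits how many consecutive transitions a term reads, and we claim no lower bound on general parallel running time. The results are theoretical, and an empirical comparison is left to future work.

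\appendix
\section{Proofs of Theorems}

Throughout, we write
\[
\phi=\frac F\sigma,\quad h=\frac H\upsilon,\quad\kappa=\frac{K\upsilon}\sigma,\quad
L=\sup\{t\ge0:\kappa b_t\le1\},\quad\beta_n=\kappa^2\sum_{t=1}^nb_t^2,\quad W_n=\sum_{t=n}^{T-1}\gamma^t .
\]
Here $L$ may be infinite. Then
\begin{equation}\label{eq:psi}
\Psi_n=(n+1)\phi^2+h^2\beta_{\min(n,L)}+h^2(n-L)_+ .
\end{equation}
With $u_t=1+Zx_t-x_{t+1}$, the objective in \eqref{eq:qp} is $\sum_{t\le n}(\phi+h\kappa x_t)^2+h^2\sum_{t<n}u_t^2$. Since $b_{t+1}=1+Zb_t$, every schedule satisfies $x_t\le b_t$.

\subsection{The Corrected Score}\label{app:score}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
The trajectory up to $s_{n+1}$, without $z_{n+1}$, has density
\[
\pi_\theta=\prod_{t\le n}\mathcal N(a_t|f_\theta(o_t,z_t),\Sigma)\prod_{t<n}\mathcal N(z_{t+1}|\eta_\theta(o_t,z_t),\Upsilon).
\]
The reference measure is the product of Lebesgue measure on $(z_1,\dots,z_n)$ and a measure on states, observations and actions. The latter is formed from the environment kernels and Lebesgue measure on actions, and depends on neither $\theta$ nor $z$.

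For $\theta'$ near $\theta$, the gradient of $\pi_{\theta'}/\pi_\theta$ is bounded by $c\exp(c\sum_t(\|p_t\|+\|q_t\|))$ for a constant $c$. This bound is integrable, so we may differentiate under the integral. This proves the first claim for $X=0$.

For $1\le t\le n$, we have
\[
\nabla_{z_t}\log\pi_\theta=C_t^\top p_t+\mathbf 1_{t<n}A_t^\top q_t-q_{t-1},
\]
which has finite moments. As a function of $z_t$ alone, $\pi_\theta$ is a Gaussian density times a bounded $C^1$ function with bounded gradient. Hence $\int\nabla_{z_t}\pi_\theta\,dz_t=0$. Neither $\psi$ nor $X_t$ depends on the coordinate $z_t$, so Fubini's theorem gives $\E[\psi X_t^\top\nabla_{z_t}\log\pi_\theta]=0$. Adding these terms to the score for $X=0$ yields $S_n$.

Finally, order the noise vectors as $p_0,q_0,p_1,q_1,\dots$. Each is centered and independent of its coefficient and of all earlier terms. Their covariances are $\Sigma^{-1}$ and $\Upsilon^{-1}$. The terms of $S_n$ are therefore orthogonal, which gives the second moment.
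\end{proof}

\subsection{Upper Bounds}\label{app:upper}

\begin{lemma}\label{lem:moment}
The weights \eqref{eq:w} satisfy the conditions preceding \eqref{eq:X}, and $\E\|S_n\|^2\le I_{n,k}$.
\end{lemma}
\begin{proof}
Since $x_{t+1}-b_{t-j}\le Z(x_t-b_{t-j-1})$, we have $w_{j,t+1}\le w_{j,t}$. Since $x_t\le b_k$, we have $w_{j,t}=0$ for $t>j+k$. Moreover,
\[
\sum_{j<t}w_{j,t}Z^{t-j-1}=\sum_{i<t}\min\{b_{i+1}-b_i,(x_t-b_i)_+\}=\min(x_t,b_t)=x_t .
\]
Use the norm $\|Y\|_2=(\E\|Y\|_F^2)^{1/2}$, for which $\|\Phi_{j,t}\|_2\le HZ^{t-j-1}$. All coefficients in \eqref{eq:X} are nonnegative. The triangle inequality thus gives $\|V_t\|_2\le F+HKx_t$ and $\|U_t\|_2\le H(1+Zx_t-x_{t+1})$. Apply Lemma~\ref{lem:score}.
\end{proof}

\begin{lemma}\label{lem:closed}
$I_{n,k}\le2\Psi_n+4\Omega_{n,k}$.
\end{lemma}
\begin{proof}
Let $d=\min(n,L)$. If $k\ge d$, take $x_t=b_{(t-n+d)_+}$. Then $u_t=1$ for $t<n-d$ and $u_t=0$ afterwards. The objective is at most $2(n+1)\phi^2+2h^2\beta_d+h^2(n-d)\le2\Psi_n$.

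Now let $k<d$. Every $k$-schedule has $\kappa x_t\le\min(\kappa b_t,1)$, so the first sum in \eqref{eq:qp} is at most $2\Psi_n$. It remains to find a $k$-schedule with $h^2\sum u_t^2\le4\Omega_{n,k}$. Put
\[
m=n-k,\qquad \bar b_j=\sum_{i<j}\rho^{-i},\qquad c=\frac{\bar b_m}{\bar b_m+\ell_k}.
\]
We specify $u_t\in[0,1]$. This ensures $0\le x_{t+1}\le1+Zx_t$, where $x_t=b_t-\sum_{j<t}Z^{t-1-j}u_j$. Only $x_t\le b_k$ must be checked.

If $Z\ge1$, take $u_t=c$ for $t<m$ and $u_{m-1+i}=c\rho^i$ for $1\le i\le k$. Then $x$ is nondecreasing, $\bar b_m=b_m$, and
\[
x_n=b_n-cZ^k(b_m+\ell_k)=b_n-Z^kb_m=b_k .
\]

If $Z<1$, take $u_t=cZ^k$ for $k\le t<n$ and $u_{k-i}=cZ^{k+i}$ for $1\le i\le k$. For $t\le k$, we have $x_t\le b_t\le b_k$. For $t=k+j$ with $1\le j\le m$,
\[
b_t-x_t=cZ^k(b_j+Z^{j-1}\ell_k)=cZ^kb_j\Bigl(1+\frac{\ell_k}{\bar b_j}\Bigr)\ge Z^kb_j=b_t-b_k .
\]

In both cases $\sum u_t^2=Z_-^{2k}c^2(m+\ell_k)$, so it suffices to show that $c\le2m/(m+\ell_k)$. This is clear if $m\ge\ell_k$. Otherwise $\rho^{-2}\le1+1/\ell_k\le1+1/m$, because $\ell_k\le\rho^2/(1-\rho^2)$ when $\rho<1$. Then $\rho^{-m}\le\sqrt e$ and $\bar b_m\le2m$, which again gives the claim.
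\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:exact}(i) and~\ref{th:main}(i)]
The first statement follows from Lemma~\ref{lem:moment} and the independence of the trajectories. For the second, Minkowski's inequality gives $N\Var[\hat g_k]\le R^2(\sum_n\gamma^n\sqrt{I_{n,k}})^2$. Apply Lemma~\ref{lem:closed}.
\end{proof}

\subsection{The Test Environments}\label{app:test}

All lower bounds use one scalar policy, evaluated at $\theta=0$. We measure actions in units of $\sigma$ and internal states in units of $\upsilon$. The policy reads four numbers $(A_t,B_t,C_t,D_t)$ from the state and runs
\[
a_t=C_tz_t+D_t\theta+\xi_t,\qquad z_{t+1}=A_tz_t+B_t\theta+\zeta_t,
\]
with independent standard Gaussians $\xi_t,\zeta_t$. In these units, Assumption~\ref{as:j} is the restriction $|A_t|\le Z$, $|B_t|\le h$, $|C_t|\le\kappa$, $|D_t|\le\phi$.

In a test MDP, these coefficients follow a deterministic sequence. The state consists of the time, the \emph{current} coefficients, the past actions, and a register $\epsilon$. The register holds $0$ until, at one specified transition, it is set to a random sign that it then keeps.

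Given $v_0,\dots,v_n$, define $\lambda_n=0$ and $\lambda_{t-1}=C_tv_t+A_t\lambda_t$ for $1\le t\le n$. Summation by parts gives
\begin{equation}\label{eq:Y}
Y:=\sum_{t\le n}v_ta_t=\mu\theta+\sum_{t\le n}v_t\xi_t+\sum_{t<n}\lambda_t\zeta_t,\qquad
\mu=\sum_{t\le n}D_tv_t+\sum_{t<n}B_t\lambda_t .
\end{equation}
We write $\snr(Y)=\mu^2/(\|v\|^2+\|\lambda\|^2)$, and $\snr(0)=0$.

Fix a coefficient sequence, a time $n$ and a number $c>0$. Let $\epsilon$ be drawn in the transition that follows $a_n$. Let $r_t=0$ for $t<n$ and $r_t=c\epsilon$ for $t\ge n$. The \emph{null MDP} is the one in which $\epsilon$ is an independent fair sign. Its gradient is zero.

\begin{lemma}\label{lem:cr}
Suppose $\hat g$ is unbiased for every conditional law of $\epsilon$ given $a_0,\dots,a_n$, and has finite variance in the null MDP. Then, in the null MDP, every $Y$ as in \eqref{eq:Y} satisfies
\[
\E\Bigl[\hat g\sum_{i=1}^N\epsilon^iY^i\Bigr]=cW_n\mu,\qquad\text{and hence}\qquad\Var[\hat g]\ge\frac{c^2W_n^2\snr(Y)}N .
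\]
\end{lemma}
\begin{proof}
Let $\psi$ be $Y$ clipped to $[-M,M]$. For $|\delta|<1/M$, give $\epsilon$ conditional mean $\delta\psi$. The gradient is then $\delta cW_n\mu\Pr(|Y|<M)$. The likelihood ratio with respect to the null MDP is $\prod_i(1+\delta\epsilon^i\psi^i)$. Unbiasedness is therefore an identity between polynomials in $\delta$. Compare the linear coefficients and let $M\to\infty$, using $\psi\to Y$ in $L^2$. The variance bound follows from Cauchy--Schwarz and $\E(\sum_i\epsilon^iY^i)^2=N\Var Y$.
\end{proof}

The next lemma lets us replace a sum over reward times by a single reward time.

\begin{lemma}\label{lem:tail}
Let $g\ge0$ be nondecreasing on the positive integers, with $g(m)/m$ nonincreasing. For $0\le n_0<T-1$,
\[
\sum_{n_0<n<T}\gamma^ng(n-n_0)\le4\max_{n_0<n<T}W_n\,g(n-n_0).
\]
\end{lemma}
\begin{proof}
Put $\tau_m=W_{n_0+m}$, which is zero when $n_0+m\ge T$. Let $j$ be the largest index with $\tau_j\ge\tau_1/2$. The ratio $\tau_{m+1}/\tau_m=1-1/\sum_{i<T-n_0-m}\gamma^i$ is nonincreasing in $m$. Hence $\tau_{m+j}\le\tau_m\tau_{1+j}/\tau_1\le\tau_m/2$ for all $m\ge1$. Since $g(m)\le\lceil m/j\rceil g(j)$, the sum is at most
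\[
g(j)\sum_{i\ge0}\tau_{ij+1}\le2g(j)\tau_1\le4g(j)\tau_j .\qedhere
\]
\end{proof}

\subsection{The Exact Lower Bound}

\begin{proof}[Proof of Theorem~\ref{th:exact}(ii) and (iii)]
Let $n=T-1$. We may assume $I_n>0$. Minimize
\[
\sum_{t\le n}(\phi+h\kappa x_t)^2+h^2\sum_{t<n}(u_t)_+^2
\]
over $x_1,\dots,x_n\ge0$, with $x_0=0$. This function is convex, $C^1$ and coercive. At a minimizer, put $v_t=\phi+h\kappa x_t$, $\lambda_t=h(u_t)_+$ for $t<n$, and $\lambda_n=0$. The optimality conditions are
\[
\lambda_{t-1}\le\kappa v_t+Z\lambda_t\quad(1\le t\le n),\qquad\text{with equality if }x_t>0 .
\]
If $u_{t-1}<0$, then $x_t>0$, $v_t>0$ and $\lambda_{t-1}=0$, which contradicts the equality. So the minimizer is an $n$-schedule, and $I_n=\|v\|^2+\|\lambda\|^2$.

For $t\ge1$, choose $\omega_t\in[0,1]$ with $\lambda_{t-1}=\omega_t(\kappa v_t+Z\lambda_t)$, taking $\omega_t=1$ if $x_t>0$. Let $\omega_0=1$. Use the coefficients $(A_t,B_t,C_t,D_t)=(\omega_tZ,h,\omega_t\kappa,\phi)$. Then $\lambda$ is the sequence associated with $v$ in \eqref{eq:Y}. Also $\phi=v_t-hC_tx_t$ and $h=\lambda_t-hA_tx_t+hx_{t+1}$. Therefore
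\[
\mu=\|v\|^2+\|\lambda\|^2-h\sum_{t=1}^nx_t(C_tv_t+A_t\lambda_t-\lambda_{t-1})=I_n ,
\]
so $\snr(Y)=I_n$. Lemma~\ref{lem:cr} with $c=\bar R\gamma^{-n}$ proves (ii).

For (iii), apply Lemma~\ref{lem:cr} to the single-trajectory estimator $GS$ with $c=R$. This gives $\E S^2\ge I_n$. Now replace the rewards by the constant $R$. The law of $y_0,\dots,y_{T-1}$ is unchanged and the gradient is zero. The variance is thus $\bar R^2\E S^2/N\ge\bar R^2I_n/N$.
\end{proof}

\subsection{The Lower Bound for Arbitrary Algorithms}\label{app:any}

\begin{lemma}\label{lem:snr}
There are statistics $Y$ of $a_0,\dots,a_n$ as in \eqref{eq:Y}, with $\mu\ge0$, such that:
\begin{enumerate}
\item[(a)] with constant coefficients $(0,0,0,\phi)$, we have $\snr(Y)=(n+1)\phi^2$ for every $n$;
\item[(b)] with constant coefficients $(Z,h,\kappa,0)$, we have $\snr(Y)\ge h^2\beta_{\min(n,L)}/2$ for every $n$;
\item[(c)] for each $n>L$, some coefficient sequence gives $\snr(Y)\ge h^2(n-L)/8$.
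\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $v_t=1$.

(b) By ignoring later actions, we may assume $n\le L$. Take $v_t=\kappa b_t$. Then
\[
0\le\lambda_j=\kappa^2\sum_{t=j+1}^nZ^{t-j-1}b_t\le\kappa^2b_n^2\le1,\qquad\sum_j\lambda_j=\beta_n=\|v\|^2 .
\]
Thus $\mu=h\beta_n$ and $\|v\|^2+\|\lambda\|^2\le2\beta_n$.

(c) Suppose first that $Z\le1$. Use the coefficients of (b), with $v_0=0$ and $v_t=1$ for $t\ge1$. Then $\lambda_j=\kappa b_{n-j}$. Since $b_t/t$ is nonincreasing, $\mu\ge h\kappa nb_n/2$. Since $\kappa b_n>1$, we have $\|v\|^2+\|\lambda\|^2\le2n\kappa^2b_n^2$. Hence $\snr(Y)\ge h^2n/8$.

Now suppose that $Z>1$. Put $m=n-L$ and $\kappa'=1/b_{L+1}<\kappa$. Use $A_t=1$ for $t<m$ and $A_t=Z$ afterwards, with $B_t=h$, $C_t=\kappa'$ and $D_t=0$. Take $v_t=\kappa'b_{(t-m+1)_+}$. The computation in (b), with $\kappa'$ and length $L+1$, shows that $0\le\lambda_j\le1$ for $j\ge m-1$ and that $\sum_{j\ge m-1}\lambda_j=\|v\|^2$. For $j\le m-1$,
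\[
\lambda_j=\lambda_{m-1}=\kappa'^2\sum_{t=1}^{L+1}(b_t-b_{t-1})b_t\ge\tfrac12\kappa'^2b_{L+1}^2=\tfrac12 .
\]
So $\Lambda=\sum_j\lambda_j\ge m/2$, while $\mu=h\Lambda$ and $\|v\|^2+\|\lambda\|^2\le2\Lambda$. Hence $\snr(Y)\ge h^2m/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Draw $\epsilon$ in the first transition, independently of everything else, with unknown mean $\delta\in[-1,1]$. Pay $r_t=R\epsilon\sgn(Y_t)$, where $Y_t$ is a statistic of $a_0,\dots,a_t$ as in \eqref{eq:Y} with $\mu\ge0$, and $\sgn(0)=0$. Since $Y_t$ is Gaussian, the gradient at $\theta=0$ is $\delta\Gamma$, where
\[
\Gamma=R\sqrt{2/\pi}\,\sum_t\gamma^t\sqrt{\snr(Y_t)} .
\]
Any interaction of $N$ episodes can be simulated from the $N$ signs without knowing $\delta$. The minimax squared-error risk for the mean of $N$ i.i.d.\ signs is $(1+\sqrt N)^{-2}\ge1/(4N)$; this is the binomial result of \cite{hodges}, rescaled. Hence the worst-case error of any algorithm is at least $\Gamma^2/(4N)$.

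Define
\[
\Gamma_1=\sum_n\gamma^n\phi\sqrt{n+1},\qquad\Gamma_2=\sum_n\gamma^nh\sqrt{\beta_{\min(n,L)}},\qquad\Gamma_3=\sum_n\gamma^nh\sqrt{(n-L)_+}.
\]
Parts (a) and (b) of Lemma~\ref{lem:snr} give families of MDPs in which $\Gamma/(R\sqrt{2/\pi})$ is at least $\Gamma_1$ and $\Gamma_2/\sqrt2$, respectively. If $L<T-1$, use part (c) for one $n$, with $Y_t=0$ for $t<n$ and $Y_t=Y$ for $t\ge n$. The same ratio is then at least $W_nh\sqrt{(n-L)/8}$. By Lemma~\ref{lem:tail} with $g(m)=\sqrt m$, some $n$ makes this at least $\Gamma_3/(8\sqrt2)$.

By \eqref{eq:psi}, $\sum_n\gamma^n\sqrt{\Psi_n}\le\Gamma_1+\Gamma_2+\Gamma_3$. One of these families therefore forces an error of at least
\[
\frac{M_\infty}{2\pi(1+9\sqrt2)^2}\ge\frac{M_\infty}{1200}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound for Local Estimators}\label{app:local}

\begin{lemma}\label{lem:local}
Let $k<n<T$. Every $k$-local estimator that is unbiased in all MDPs satisfying Assumption~\ref{as:r} has variance at least $R^2W_n^2\Omega_{n,k}/(8N)$ in one of them.
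\end{lemma}
\begin{proof}
Put $m=n-k$. Fix a block length $d\le m$ and let $J=\lfloor m/d\rfloor$. For $e\in\{\pm1\}^J$, set $B_t=he_j$ when $(j-1)d\le t<jd$, and $B_t=0$ for $t\ge Jd$. Take $C_t=\kappa$, $D_t=0$, and a sequence $A_t$ that does not depend on $e$. Consider the corresponding null MDPs with reward time $n$ and $c=R$.

At $\theta=0$, we can couple these MDPs so that all internal states, actions, registers and rewards coincide. Only the entries $B_t$ of the states differ. Let $\hat g_e$ be the estimate in the MDP indexed by $e$. We may assume that each has finite variance. Put $Q_j=2^{-J}\sum_ee_j\hat g_e$. All gradients are zero, so Bessel's inequality on $\{\pm1\}^J$ gives
\[
\max_e\Var[\hat g_e]\ge\sum_{j=1}^J\E Q_j^2 .
\]

Let $t_j=jd+k\le n$. A term of $\hat g_e$ whose window starts at time $jd$ or later does not depend on $e_j$, so it cancels in $Q_j$. Every other window ends by time $t_j-1$. Thus $Q_j$ is a function of the signs $\epsilon^i$ and of the noise drawn before time $t_j$. In particular, $\E[Q_j\epsilon^i\xi^i_{t_j}]=0$.

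Apply the identity of Lemma~\ref{lem:cr} to $Y=a_{t_j}=\kappa z_{t_j}+\xi_{t_j}$. Multiply it by $e_j$, average over $e$, and divide by $\kappa$. This gives
\[
\E\Bigl[Q_j\sum_i\epsilon^iz^i_{t_j}\Bigr]=RW_n\mu_j,\qquad\mu_j=h\sum_{t=(j-1)d}^{jd-1}A_{t+1}\cdots A_{t_j-1}.
\]
By Cauchy--Schwarz,
\[
\max_e\Var[\hat g_e]\ge\frac{R^2W_n^2}N\sum_{j=1}^J\frac{\mu_j^2}{\Var z_{t_j}} .
\]
It remains to make the last sum at least $\Omega_{n,k}/8$.

If $Z\ge1$, take $d=m$, with $A_t=1$ for $t<m$ and $A_t=Z$ afterwards. Then $\mu_1=hmZ^k$ and $\Var z_n=Z^{2k}(m+\ell_k)$. The sum equals $\Omega_{n,k}$.

If $Z<1$, take $A_t=Z$ and $d=\min(m,\lceil1/(1-Z)\rceil)$. The inequality $Z^i\ge1-i(1-Z)$ gives $b_d\ge d/2$, so $\mu_j=hZ^kb_d\ge hZ^kd/2$. Also,
\[
\Var z_{t_j}\le\nu:=\sum_{i<n}Z^{2i}\le\min\Bigl\{m+\ell_k,\frac1{1-Z}\Bigr\}.
\]
Since $J\ge m/(2d)$, the sum is at least $h^2Z^{2k}md/(8\nu)$. Either $d=m$ or $d\ge1/(1-Z)$. In both cases $d/\nu\ge m/(m+\ell_k)$, as required.
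\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $V$ be the worst-case variance. Lemma~\ref{lem:local} and Lemma~\ref{lem:tail} with $g(m)=m/\sqrt{m+\ell_k}$ give
\[
R\sum_n\gamma^n\sqrt{\Omega_{n,k}}\le\sqrt{128NV}.
\]
This is trivial if $k\ge T-1$. Part (iii) gives $R\sum_n\gamma^n\sqrt{\Psi_n}\le\sqrt{1200NV}$. Hence $M_k\le(\sqrt{128}+\sqrt{1200})^2V\le2200V$.
\end{proof}

\subsection{Small Noise and Shared Schedules}\label{app:small}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Put $c_t=\min(b_t,1/\upsilon)$. Then $c_n\lesssim\sqrt{\Psi_n}\lesssim\sqrt{n+1}+\sum_{t\le n}c_t$. Since $c_1=1$, exchanging the order of summation gives
\[
\sum_{n\ge0}\gamma^n\sqrt{\Psi_n}\asymp\sum_{t\ge1}\gamma^tc_t .
\]
If $\gamma Z<1$, this is of order one. Otherwise $Z>1$ and $b_t\asymp Z^t$, and we split the sum at $t_*=\log(1/\upsilon)/\log Z$. It is of order $t_*$ if $\gamma Z=1$, and of order $(\gamma Z)^{t_*}$ if $\gamma Z>1$. In each case it is of order $\sqrt{\mathcal V(\upsilon)}$. Next,
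\[
\sum_{n\ge0}\gamma^n\sqrt{\Omega_{n,k}}=h(\gamma Z_-)^k\sum_{m\ge1}\frac{\gamma^mm}{\sqrt{m+\ell_k}}\asymp\frac{(\gamma Z_-)^k}{\upsilon\sqrt{1+\ell_k}} .
\]
This proves the two rates. Since $1\le1+\ell_k\le1+k$, the truncation term falls to order $\mathcal V(\upsilon)$ at
\[
k=(1+o(1))\,\frac{\log\bigl(1/(\upsilon\sqrt{\mathcal V(\upsilon)})\bigr)}{\log(1/(\gamma Z_-))} .
\]
Evaluating this for $Z<1$, for $1\le Z\le1/\gamma$ and for $Z>1/\gamma$ gives the stated length. It is necessary and sufficient by Theorem~\ref{th:main}(i) and (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:shared}]
Use the constant coefficients $(Z,h,\kappa,0)$ and the constant reward $R$, and let $n=T-1$. A single trajectory contributes
\[
R\sum_{t\le n}W_t\kappa X_t\xi_t+R\sum_{t<n}W_{t+1}U_t\zeta_t .
\]
These terms are centered and orthogonal, and $W_t\ge\gamma^t$. The variance is therefore at least $R^2\E[\Xi]/N$, where
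\[
\Xi=\gamma^{2n}\kappa^2X_n^2+\sum_{t<n}\gamma^{2t+2}U_t^2 .
\]
Unrolling $X_{t+1}=h+ZX_t-U_t$ gives
\[
h\le hb_nZ^{1-n}=Z^{1-n}X_n+\sum_{t<n}Z^{-t}U_t .
\]
By Cauchy--Schwarz,
\[
h^2\le\Xi\cdot\Bigl(\frac{Z^2}{\kappa^2(\gamma Z)^{2n}}+\frac1{\gamma^2}\sum_{t<n}(\gamma Z)^{-2t}\Bigr).
\]
The factor in parentheses does not depend on $X$ and tends to $1/(\gamma^2-Z^{-2})$, which proves the claim.
\end{proof}

\end{document}
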